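\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CDS}{\mathsf{CDS}}
\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\SUPPORTED}{\textsf{SUPPORTED}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Planar Client Domination Scheme\\ in the \SUPPORTED{} Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the Minimum Client Dominating Set problem in the \SUPPORTED{} model, in which a fixed network is preprocessed once and must then dominate client sets that arrive online. Agrawal, Augustine, Peleg and Ramachandran proved that on planar networks, $O(1)$ stored bits per node suffice for a deterministic $(1+\epsilon)$-approximation in $\tilde O((1/\epsilon)^c)$ rounds with unbounded messages, where $c=\log_{24/23}3\approx25.8$.

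We give a short, elementary proof of this theorem. The preprocessing consists of two nested breadth-first layerings, and the online algorithm consists of four phases of ball growing. The proof also lowers the round complexity to $O(1/\epsilon)$, matching the known lower bound for paths. It stores two bits per node if $\epsilon$ is known during preprocessing, and six bits otherwise. Local computation is polynomial for every fixed $\epsilon$.
\end{abstract}

\section{Introduction}

A network often has to solve the same problem many times, on inputs that change while its topology does not. One example is the placement of servers: a set of clients appears, and a small set of nodes must be selected so that every client is selected or has a selected neighbor. This is the \emph{Minimum Client Dominating Set} ($\CDS$) problem of Agrawal, Augustine, Peleg and Ramachandran~\cite{AAPR}. They showed that on planar networks, a little precomputed information allows every instance to be solved almost optimally, in a number of rounds independent of the size of the network. Our purpose is to give a simpler proof of this result.

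\subsection{The \SUPPORTED{} model}

We use the model of Schmid and Suomela~\cite{SS13} in the form given in~\cite{AAPR}. The network is an $n$-vertex graph $G=(V,E)$ whose nodes have distinct identifiers. A solution has two stages.
\begin{itemize}
\item The \emph{preprocessing stage} sees all of $G$, but not the clients, and stores a label at each node.
\item In the \emph{online stage}, each node is told whether it belongs to the client set $C\subseteq V$. The nodes then run a deterministic \LOCAL{} algorithm, exchanging messages of unbounded size with their neighbors in synchronous rounds.
\end{itemize}
We write $\CDS_\epsilon$ for the task of finding a $(1+\epsilon)$-approximate solution, where $0<\epsilon\le1$ is known to the nodes. The online computation of a node must be polynomial in $n$ for fixed $\epsilon$. The costs of interest are the number of online rounds and the length of the labels.

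\subsection{Our Contributions}

We reprove the main approximation theorem of~\cite[Section 2.4.2]{AAPR}. It states that on every planar graph, $\CDS_\epsilon$ can be solved in
\[
O\big((1/\epsilon)^c\log^*(1/\epsilon)\big)\ \text{ rounds},\qquad c=\log_{24/23}3,
\]
using labels whose length is bounded independently of $G$ and $\epsilon$. The original proof first adapts a constant-factor algorithm for planar domination~\cite{HSV21}. It then clusters the graph by the repeated star contractions of~\cite{CHW08}. To break symmetry in the contracted graphs, it combines Cole--Vishkin color reduction with the theorem that planar graphs have non-repetitive colorings with boundedly many colors~\cite{DEJWW20}.

Our proof uses none of these tools. In Section~\ref{sec:color}, we color a planar graph with four colors so that each color class splits into well-separated blocks of small diameter. This needs only breadth-first search and the absence of a $K_{3,3}$ minor. In Section~\ref{sec:ctas}, we handle the colors one at a time and show by a telescoping sum that each loses at most an $\epsilon/4$ fraction of the optimum. The result is a constant time approximation scheme (CTAS) for planar graphs with $O(1/\epsilon)$ rounds and two-bit labels (Theorem~\ref{thm:main}). It also yields the theorem on trees that is proved separately in~\cite[Section 2.3]{AAPR}.

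The two-bit labels are computed for a given $\epsilon$, which is all that the statement above asks for. The labels constructed in~\cite{AAPR} have the additional feature of serving every $\epsilon$ at once. In Section~\ref{sec:all}, we recover this feature with six bits.

The bounds on the approximation ratio, the rounds and the labels are proved from scratch. To bound local computation we use the standard dynamic program for planar graphs of small radius. The original proof likewise appeals to Baker's method~\cite{Baker94} for this purpose.

\subsection{Related Work}

Both halves of the proof adapt known ideas. Our contribution is to combine them into a direct proof of the theorem, with a linear dependence on $1/\epsilon$.

\textbf{Decompositions.} Repeated breadth-first layering, analyzed by exhibiting a complete bipartite minor, is due to Klein, Plotkin and Rao~\cite{KPR93}. Up to its constant, Lemma~\ref{lem:color} is the theorem of Fujiwara and Papasoglu~\cite{FP21} that planar graphs have Assouad--Nagata dimension at most three. Our proof of it is a compact version of the arguments in these two papers. Three colors are known to suffice~\cite{BBEGPS20,JL22}, but we do not need this. Such colorings have been used to analyze constant-factor \LOCAL{} algorithms for domination~\cite{BGPW25,BDGPSW26}.

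\textbf{Ball growing.} The closest precedent for our online stage is the algorithm of Ghaffari, Kuhn and Maus~\cite[Theorem 7.3]{GKM17}. It grows a ball until two more layers increase the local optimum by a factor of at most $1+\epsilon$, which may take radius of order $(\log n)/\epsilon$. With only four colors, we can afford an additive stopping rule in the spirit of Baker's shifting technique~\cite{Baker94}, and the dependence on $n$ disappears. Precomputed network decompositions were used in the \SUPPORTED{} model by Foerster et al.~\cite{FHSS19}. Storing a clustering on a sparse set of nodes, as we do in Section~\ref{sec:all}, is an idea that also appears in work on local advice~\cite{BBKNORS24}.

\textbf{Dominating Set.} Without preprocessing, Czygrinow et al.~\cite{CHW08} gave a deterministic $O_\epsilon(\log^*n)$-round scheme for planar graphs and showed that constantly many rounds do not suffice. Recent work obtains constant-round schemes that are randomized or fractional~\cite{AS26,Senge26,ASW26}. These schemes for planar graphs start from a constant-factor approximation and cluster around it.

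\section{Dominating Sets}

\subsection{Client Dominating Set}

Components can be treated separately, so we assume that $G$ is connected. Unless another graph is indicated, distances are measured in $G$. In particular, the \emph{diameter} of a vertex set or subgraph is the largest distance \emph{in $G$} between two of its vertices.

\begin{definition}[Client Dominating Set]
A set $D\subseteq V$ \emph{dominates} $S\subseteq V$ if every vertex of $S$ is within distance $1$ of $D$. Let $\gamma(S)$ be the least size of such a set. Given clients $C$, the $\CDS$ problem asks for a set of size $\gamma(C)$ that dominates $C$.
\end{definition}

\begin{observation}\label{obs:far}
If $S_1,\dots,S_k\subseteq S$ are pairwise at distance at least $3$, then $\sum_i\gamma(S_i)\le\gamma(S)$. In particular, $\gamma$ is monotone.
\end{observation}

\begin{proof}
A set that dominates $S$ has at least $\gamma(S_i)$ vertices in the closed neighborhood of $S_i$, and these neighborhoods are disjoint.
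\end{proof}

\begin{definition}[Blocks]
Fix an integer $r\ge1$ and a coloring of $V$, not necessarily proper. Two vertices are \emph{linked} if they have the same color and are at distance at most $r$. The \emph{$r$-blocks} are the classes of the equivalence relation generated by links. An \emph{$(r,L)$-coloring} is a coloring with four colors in which every $r$-block has diameter at most $L$.
\end{definition}

Note that distinct $r$-blocks of the same color are at distance greater than $r$.

\subsection{Coloring a Planar Graph}\label{sec:color}

Let $G$ be planar. Fix a root $o\in V$, and let $d(v)=\dist(o,v)$ be the \emph{depth} of $v$. We write $G[a\le d<a']$ for the subgraph induced by the vertices with depth in $[a,a')$, and use similar notation for other graphs and functions. The first lemma says that a connected subgraph that is thin in two nested layerings has small diameter.

\begin{lemma}\label{lem:thin}
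Let $a,b$ and $w\ge1$ be integers. Let $H$ be a component of $G[a\le d<a+w]$, let $s$ be a vertex of $H$, and put $e(v)=\dist_H(s,v)$. Then every connected subgraph $A$ of $H[b\le e<b+w]$ has diameter at most $12w$.
\end{lemma}

\begin{proof}
If $a\le0$, all of $A$ is within distance $w$ of $o$. If $b<2w$, all of $A$ is within distance $3w$ of $s$. So assume $a\ge1$ and $b\ge2w$. Then the three subgraphs
\[
U_1=G[d<a],\qquad U_2=H[e\le b-2w],\qquad U_3=\text{the component of $H[e\ge b]$ containing $A$}
\]
are nonempty, connected and pairwise disjoint.

Suppose that $x_1,x_3\in A$ are at distance greater than $12w$. A path between them in $A$ contains a vertex $x_2$ with $\dist(x_1,x_2)=6w$. Thus $x_1,x_2,x_3$ are pairwise at distance at least $6w$. For each $i$ we build two paths.
\begin{itemize}
\item Follow a shortest path in $H$ from $x_i$ to $s$, and let $P_i$ be its part with $b-2w<e<b$. The vertex just before $P_i$ is in $U_3$, and the vertex just after it is in $U_2$. Let $y_i$ be the vertex of $P_i$ with $e(y_i)=b-w$.
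\item Follow a shortest path in $G$ from $y_i$ to $o$, and let $Q_i$ be its part with $d\ge a$. The vertex just after $Q_i$ is in $U_1$. The path $Q_i$ lies in $H$ and has fewer than $w$ edges, so $b-2w<e<b$ holds on $Q_i$ too.
\end{itemize}
Hence $T_i=P_i\cup Q_i$ is connected, and it is disjoint from and adjacent to each of $U_1,U_2,U_3$. Since $e(x_i)<b+w$, the vertices of $P_i$ are at distance less than $3w$ from $x_i$, and $\dist(x_i,y_i)<2w$. So all of $T_i$ is at distance less than $3w$ from $x_i$, and therefore $T_1,T_2,T_3$ are disjoint. Contracting the six subgraphs $U_i,T_i$ gives a $K_{3,3}$ minor, contradicting planarity.
\end{proof}

\begin{lemma}\label{lem:color}
For every integer $r\ge1$, every planar graph has an $(r,36r)$-coloring.
\end{lemma}

\begin{proof}
For $i\ge0$, let $G_i=G[(i-1)r\le d<(i+2)r]$. Choose a root in each component of $G_i$, and let $e_i(v)$ be the distance in $G_i$ from $v$ to the root of its component. Put
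\[
i(v)=\lfloor d(v)/r\rfloor,\qquad j(v)=\lfloor e_{i(v)}(v)/r\rfloor,
\]
and give $v$ the color $(i(v)\bmod 2,\ j(v)\bmod 2)$.

Let $u,v$ be linked, and let $\pi$ be a shortest path between them. The numbers $i(u)$ and $i(v)$ differ by at most $1$ and have the same parity, so they have a common value $i$. As $\pi$ has at most $r$ edges, it lies in $G_i$. Hence $|e_i(u)-e_i(v)|\le r$, and in the same way $j(u)$ and $j(v)$ have a common value $j$. So $\pi$ lies in $G_i[(j-1)r\le e_i<(j+2)r]$.

It follows that $i$ and $j$ are constant on each $r$-block, and that the block together with the paths of its links forms a connected subgraph of $G_i[(j-1)r\le e_i<(j+2)r]$. Apply Lemma~\ref{lem:thin} with $w=3r$, $a=(i-1)r$ and $b=(j-1)r$.
\end{proof}

\subsection{A CTAS for $\CDS$ on Planar Graphs}\label{sec:ctas}

The algorithm has an integer parameter $m\ge1$ and sets $r=4m+2$.

\medskip\noindent\textbf{Preprocessing Stage.} Compute an $(r,L)$-coloring with colors $1,\dots,4$, and store at each node its color. By Lemma~\ref{lem:color} we may take $L=36r$.

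\medskip\noindent\textbf{Online Stage.} Run Algorithm~\ref{alg:grow}, in which $R$ is the set of clients not yet handled. Each block grows in steps of two layers, stops at a step that adds little to its optimum, and dominates optimally the clients of $R$ that it has reached.

\begin{algorithm}[ht]
\caption{Ball growing from precomputed blocks}\label{alg:grow}
\begin{algorithmic}[1]
\State $D\gets\emptyset$, \ $R\gets C$
\For{phase $p=1,2,3,4$}
  \ForAll{$r$-blocks $X$ of color $p$ (in parallel)}
    \State For $0\le t\le m$, let $X_t=\{v\mid\dist(v,X)\le2t\}$ and $f_X(t)=\gamma(R\cap X_t)$
    \State $t_X\gets$ the least $t\in\{1,\dots,m\}$ with $f_X(t)-f_X(t-1)\le f_X(m)/m$
    \State Add to $D$ a minimum set dominating $R\cap X_{t_X}$
  \EndFor
  \State $R\gets R\setminus\bigcup_X X_{t_X}$, the union being over the blocks of color $p$
\EndFor
\State \Return $D$
\end{algorithmic}
\end{algorithm}

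The index $t_X$ exists because the $m$ differences $f_X(t)-f_X(t-1)$ sum to at most $f_X(m)$.

\subsubsection*{Analysis}

\begin{lemma}\label{lem:ratio}
The output $D$ dominates $C$, and $|D|\le(1+4/m)\,\gamma(C)$.
\end{lemma}

\begin{proof}
A client leaves $R$ only when it is dominated, and it leaves at the latest in the phase of its own color. So $D$ dominates $C$.

Consider one phase, and let $R$ and $R'$ be the sets of unhandled clients before and after it. All sums below are over the blocks of the current color. These blocks are pairwise at distance at least $4m+3$, so the sets $X_m$ are pairwise at distance at least $3$. Each set $X_{t_X-1}$ is also at distance at least $3$ from $R'$, because $R'$ avoids $X_{t_X}$. Two applications of Observation~\ref{obs:far} give
\[
\sum_X f_X(m)\le\gamma(R)\le\gamma(C)
\qquad\text{and}\qquad
\gamma(R')+\sum_X f_X(t_X-1)\le\gamma(R).
\]
The number of vertices added in this phase is therefore at most
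\[
\sum_X f_X(t_X)\ \le\ \sum_X f_X(t_X-1)+\frac1m\sum_X f_X(m)\ \le\ \gamma(R)-\gamma(R')+\frac{\gamma(C)}m .
\]
Over the four phases, the terms $\gamma(R)-\gamma(R')$ add up to $\gamma(C)-\gamma(\emptyset)=\gamma(C)$.
\end{proof}

\noindent\textbf{Round Complexity.} In each phase, every node $v$ collects the subgraph induced by its ball of radius $L+r$, together with the colors and the membership in $R$. The block $X$ of $v$ lies within distance $L$ of $v$, so this ball contains every path of length at most $r$ that starts in $X$. Thus $v$ can determine $X$, the sets $X_t$, and all their neighbors. For each block of the current color, the node with the smallest identifier carries out Lines 4--6 and announces the outcome to its ball. The four phases take $O(L+r)$ rounds in total.

\medskip\noindent\textbf{Local Computation.} A node solves $m+1$ instances of $\CDS$ inside its ball, which is a planar graph of radius at most $L+r$. A planar graph of radius $\ell$ has a tree decomposition of width $O(\ell)$, and one can be found in polynomial time~\cite{Eppstein99}. Apply the usual dynamic program for domination, which records whether each vertex of a bag is selected, dominated or not yet dominated, and require only the clients to end up dominated. This takes time $2^{O(L+r)}n^{O(1)}$.

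\medskip
Taking $m=\lceil4/\epsilon\rceil$ and $L=36r$ proves the theorem.

\begin{theorem}\label{thm:main}
For every planar graph $G$ and every $0<\epsilon\le1$, the problem $\CDS_\epsilon$ can be solved deterministically in the \SUPPORTED{} model with
\begin{itemize}
\item $O(1/\epsilon)$ online rounds and local computation time $2^{O(1/\epsilon)}n^{O(1)}$, and
\item two bits stored per node, computed from $G$ and $\epsilon$.
\end{itemize}
\end{theorem}

Trees are planar, so taking $m=k$ also gives the result of~\cite[Section 2.3]{AAPR}, where the ratio is $1+4/(k-1)$.

\begin{corollary}
For every integer $k\ge1$, two stored bits per node suffice to approximate $\CDS$ on trees within a factor $1+4/k$ in $O(k)$ online rounds.
\end{corollary}

The round bound of Theorem~\ref{thm:main} is optimal in the worst case, up to a constant factor. Indeed, by~\cite[Theorem 2.5]{AAPR}, a deterministic algorithm that uses at most $k=4\ell+1$ rounds on all paths, with $\ell\ge1$, has ratio at least $1+1/(k+2)$, whatever the preprocessing.

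\subsection{One Labeling for All $\epsilon$}\label{sec:all}

This section is not needed for Theorem~\ref{thm:main}. It removes $\epsilon$ from the preprocessing by storing the colorings for different scales at different depths.

\begin{theorem}\label{thm:all}
Every planar graph has a labeling with six bits per node, independent of $\epsilon$, with which $\CDS_\epsilon$ can be solved deterministically for every $0<\epsilon\le1$ in $O(1/\epsilon)$ online rounds and local computation time $2^{O(1/\epsilon)}n^{O(1)}$.
\end{theorem}

\begin{proof}
By Section~\ref{sec:ctas}, it suffices to recover an $(r,368r)$-coloring from the labels in $O(r)$ rounds, for any given $r$.

\textbf{Preprocessing Stage.} For each $k\ge1$, let $\varphi_k$ be a $(k,36k)$-coloring, with the colors named so that $\varphi_k(o)=1$. A node $v\ne o$ of depth $d(v)=2^iq$, with $q$ odd, stores
\[
d(v)\bmod6,\qquad q\bmod4,\qquad \varphi_{5\cdot2^i}(v).
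\]
(The second entry is the regular paperfolding sequence.) The root gets a label of its own. There are $6\cdot2\cdot4+1\le2^6$ possible labels.

\textbf{Online Stage.} Let $\rho=2^i$ satisfy $r\le\rho<2r$. The depths modulo $3$ let each node $v\ne o$ recognize its neighbors of depth $d(v)-1$, and it takes the one with the smallest identifier as its parent. Let $\alpha(v)$ be the first node on the path $v,\mathrm{parent}(v),\dots$ that is the root or has depth congruent to $\rho$ modulo $2\rho$. Then $\dist(v,\alpha(v))<2\rho$. The node $v$ takes the color $\psi(v)=\varphi_{5\rho}(\alpha(v))$, which can be read from the label of $\alpha(v)$.

To locate $\alpha(v)$, the node $v$ reads the first $2\rho$ labels on this path, stopping early at the root. If it meets the root, it knows $d(v)$. Otherwise it starts from $d(v)\bmod2$ and proceeds as follows for $h=0,\dots,i-1$. Knowing $d(v)\bmod2^{h+1}$, it finds among these nodes one of depth $2^hq$ with $q$ odd. The stored value $q\bmod4$ gives that depth modulo $2^{h+2}$, and hence $d(v)\bmod2^{h+2}$. In the end $v$ knows $d(v)\bmod2\rho$, which identifies $\alpha(v)$.

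\textbf{Correctness.} If $\psi(u)=\psi(v)$ and $\dist(u,v)\le r$, then $\alpha(u)$ and $\alpha(v)$ have the same color in $\varphi_{5\rho}$ and are at distance at most $5\rho$. So $\alpha$ maps each $r$-block of $\psi$ into a single $5\rho$-block of $\varphi_{5\rho}$. The $r$-block therefore has diameter at most $36\cdot5\rho+4\rho<368r$.
\end{proof}

\end{document}
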